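\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{Observing the regret of $q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether an agent running $q$-learning on an unknown controlled diffusion in $\mathbb{R}^d$ can tell from its own trajectories how large its regret is. For semi-$q$-learning, an autocovariance of the temporal differences recovers the regret of $n$ episodes up to a bounded factor and an additive error of order $d^{1/3}n^{2/3}$. For $q$-learning with Lipschitz periodic coefficients, the smallest suboptimality that $n$ episodes can detect decays with exponent $4/(d+6)$ for $d\le 6$, $1/3$ for $6\le d\le 18$, and $8/(d+6)$ for $d\ge 18$.
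\end{abstract}

\maketitle

\section{Introduction}

Continuous-time reinforcement learning (RL) was cast as an entropy-regularized control problem in \cite{WZZ}. Within this framework, Jia and Zhou \cite{JZ} introduced $q$-learning, which fits a value function (the \emph{critic}) and a $q$-function to observed trajectories, and plays the Gibbs policy of the latter. Tang and Zhou \cite{TZ} bounded its regret. They also introduced \emph{semi-$q$-learning}, in which an oracle supplies the value function of the current policy. For Lipschitz parametrizations, their bound for this algorithm is $n^{3/4}$ up to a logarithm, plus a linear term caused by function approximation. More recent guarantees include logarithmic regret from bounds on Bellman residuals \cite{BHX}, and off-policy error bounds based on ellipticity \cite{Mou}.

These results are a priori: they involve approximation errors or residuals that depend on the unknown model. An agent who trains a neural network does not know whether the linear term is present. This suggests the following question.
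\begin{center}
\emph{Can the agent read its regret off the episodes it has already played?}
\end{center}
The regret compares the agent with a policy that it may never have used. The usual a posteriori tools, such as subsolutions \cite{Ch} or actor and critic residuals \cite{FW}, are expressed through the model. Estimating a squared residual from data runs into the double sampling problem (\cite{Ba}, \cite[Section 11.6]{SB}). The standard remedies use an auxiliary regression \cite{FS} or a kernel \cite{FLL}. They pool data from nearby states, which are rare in high dimension.

We answer the question for drift control with finitely many action features and nonparametric dependence on time and state.
\begin{itemize}[itemsep=3pt]
\item For semi-$q$-learning with any update rule, a model-free statistic tracks the regret up to a bounded factor and an error $\mathcal{O}(d^{1/3}n^{2/3})$. The factor tends to one when the error in the $q$-function tends to zero (Theorem \ref{thm:track}). The exponent $2/3$ is optimal for $d\ge6$ (Theorem \ref{thm:semi}).
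\item With or without the oracle, we find the exponent of the smallest suboptimality that $n$ episodes can detect (Theorems \ref{thm:semi} and \ref{thm:full}):
\end{itemize}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $d\le 6$ & $6\le d\le 18$ & $d>18$\\ \hline
semi-$q$-learning & $n^{-4/(d+6)}$ & $n^{-1/3}$ & $n^{-1/3}$\\
$q$-learning & $n^{-4/(d+6)}$ & $n^{-1/3}$ & $n^{-8/(d+6)+o(1)}$
\end{tabular}
\end{center}
So the oracle does not affect the rate up to dimension $18$, and removes the curse of dimensionality beyond it. We are not aware of earlier rates for either problem.

The positive results rest on a feature of continuous time. When actions are resampled rapidly, the state path reveals almost nothing about them. Weighting the temporal differences by a centered function of the action therefore decorrelates their noise from the future state, and two consecutive time windows serve as a double sample. No such device exists for the error of the critic. We hide that error in the drift of a directed polymer, whose law averaged over the disorder is almost the Wiener measure.

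Several ideas come from elsewhere. Using the near future as a second sample is due to Zhu and Ying \cite{ZY}, who shift state increments. Their bias bound is of the order of the squared time step, which is also the order of the squared one-step residual. The random-sign prior and the $U$-statistics that govern $d\le6$ follow Ingster's theory \cite{IS}. A dimension-free ceiling on testing rates is known in regression with known noise variance \cite{ITV}. Drifts that vanish after averaging over hidden information are familiar from insider trading \cite{Back, Kyle}, and the replica computation is standard for polymers \cite{Co}.

Section \ref{sc2} sets up the problem. Section \ref{sc3} constructs the regret statistic, and Section \ref{sc4} derives the minimax rates. Section \ref{sc5} lists what remains open.

\section{Background}\label{sc2}

We use the following notation.
\begin{itemize}[itemsep=3pt]
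\item $|\cdot|$ is the Euclidean or spectral norm, $|\cdot|_\infty$ is the sup-norm, and $\|\cdot\|_m$ is the $\mathbb{L}^m$-norm of a random variable. The coordinate vectors are $\mathbf{e}_1,\dots,\mathbf{e}_d$.
\item A function $f$ is \emph{$L$-regular} if $|f|\le L$ and
\begin{equation}\label{eq:reg}
|f(t,x,a)-f(s,y,a)|\le L\big(|t-s|^{1/2}+|x-y|\big).
\end{equation}
\item $c$ and $C$ are positive constants that vary between occurrences, and $A\asymp B$ means $cB\le A\le CB$.
\end{itemize}

\subsection{Exploratory control problem}
We take the model of \cite{TZ} with horizon $1$ and no discounting. The action space $\cA$ is compact with volume one, and the state in $\mathbb{R}^d$ follows
\[
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t)\,dW_t .
\]
The running and terminal rewards are $r$ and $g$, and the temperature $\gamma>0$ is fixed. A policy is a density $\pi(a\,|\,t,x)$. Its exploratory process $\bar X$ has drift $\tilde b=\int b\,\pi\,da$, and its value is
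\[
J^\pi(t,x)=\E\Big[\int_t^1\!\!\int_\cA\big[(r-\gamma\log\pi)\pi\big](s,\bar X_s,a)\,da\,ds+g(\bar X_1)\,\Big|\,\bar X_t=x\Big].
\]
With $J^*=\sup_\pi J^\pi$, the regret of one episode is
\[
R(\pi):=\E\big[(J^*-J^\pi)(0,X_0)\big].
\]
Write $\cL^a=\partial_t+b(t,x,a)\cdot\nabla+\frac12\tr(\sigma\sigma^T\nabla^2)$ and $\cL^\pi=\int\cL^a\pi\,da$. The $q$-functions $q^\pi=\cL^aJ^\pi+r$ and $q^*=\cL^aJ^*+r$ satisfy
\begin{equation}\label{eq:pde}
\int_\cA(q^\pi-\gamma\log\pi)\,\pi\,da=0,\qquad \int_\cA e^{q^*/\gamma}\,da=1 .
\end{equation}

\subsection{$q$-learning and its residual}
At each stage $q$-learning holds a policy $\pi$ and a critic $J$ with $J(1,\cdot)=g$. The \emph{residual} of this pair is
\[
\rho:=\cL^aJ+r-\gamma\log\pi .
\]
It vanishes exactly when $(J,\gamma\log\pi)=(J^*,q^*)$. We separate its mean and its variance over actions:
\[
\bar\rho:=\int_\cA\rho\,\pi\,da,\qquad \cE(J,\pi):=\E\int_0^1\Var_\pi(\rho)(t,\bar X_t)\,dt .
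\]
In semi-$q$-learning $J=J^\pi$. The residual is then $\rho^\pi:=q^\pi-\gamma\log\pi$, whose mean is zero by \eqref{eq:pde}.

\begin{assumption}\label{as1}
There are $L\ge2$ and bounded functions $\Psi=(\Psi_1,\dots,\Psi_K)$, orthonormal and orthogonal to constants in $\mathbb{L}^2(\cA)$, such that:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $b$, $r$, $\log\pi$ and $\rho$ are $L$-regular.
\item $|\sigma|,|\sigma^{-1}|\le L$, and $\sigma$ satisfies \eqref{eq:reg} in the Frobenius norm.
\item $J\in\mathcal{C}^{1,2}$, $|\nabla J|\le L$, and $g$ has bounded derivatives of orders one to three.
\item For each $(t,x)$, both $b$ and $r-\gamma\log\pi$ are affine functions of $\Psi(a)$.
\end{enumerate}
\end{assumption}

By Schauder theory, $J^\pi$ and $J^*$ are then classical solutions of \eqref{eq:pde} with bounded gradients; see \cite[Section 3]{TZ}. Condition (iv) covers finite action sets, by taking step functions for $\Psi$. It also covers a control-affine drift with any reward, for policies $\pi\propto\exp\big((r+a\cdot F(t,x))/\gamma\big)$ with an arbitrary regular $F$.

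As in \cite{JOZ, TZ}, actions are sampled on a grid $t_k=kh$. In an \emph{episode with mesh $h$}, the action $a_k\sim\pi(\cdot\,|\,t_k,X_{t_k})$ is held during $[t_k,t_{k+1})$. Let $\cG_k$ be generated by the path up to $t_k$ and by $a_0,\dots,a_{k-1}$. The agent observes the temporal differences
\[
\delta_k:=J(t_{k+1},X_{t_{k+1}})-J(t_k,X_{t_k})+h\,(r-\gamma\log\pi)(t_k,X_{t_k},a_k).
\]

\section{Observing the regret}\label{sc3}

In this section, constants depend only on $(L,\gamma,\Psi)$, and not on $d$. Let
\[
\kappa(t,x,a):=\operatorname{Cov}_\pi(\Psi)^{-1/2}\Big(\Psi(a)-\int_\cA\Psi\,\pi\,da\Big),\qquad \kappa_k:=\kappa(t_k,X_{t_k},a_k).
\]
This depends only on the policy, so the agent knows it. Choose a window length $\tau$ such that $1/\tau$ and $\tau/h$ are integers, and put $I_i=[i\tau,(i+1)\tau)$. From a single episode, compute
\begin{equation}\label{eq:S}
Y_i:=\frac1\tau\sum_{t_k\in I_i}\kappa_k\delta_k,\qquad S:=\tau\sum_{i=1}^{1/\tau-1}Y_{i-1}\cdot Y_i .
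\end{equation}

\begin{theorem}\label{thm:track}
Let the policy $\pi^l$ be chosen by any rule from the first $l-1$ episodes, and let every pair $(J^{\pi^l},\pi^l)$ satisfy Assumption \ref{as1} with the same $L$ and $\Psi$. Let $S_l$ be the statistic \eqref{eq:S} of episode $l$, with critic $J^{\pi^l}$, window $\tau_l=1/\lceil(d^2l)^{1/3}\rceil$ and mesh $h_l\le\tau_l^2$. Set
\[
\Reg_n:=\sum_{l=1}^nR(\pi^l),\qquad \widehat{\Reg}_n:=\frac1{2\gamma}\sum_{l=1}^nS_l,\qquad D_n:=d^{1/3}n^{2/3}.
\]
There are weights $c_l$ with $|\log c_l|\le C|\rho^{\pi^l}|_\infty$ such that, for each $n$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:track}
\Big|\widehat{\Reg}_n-\sum_{l=1}^nc_lR(\pi^l)\Big|\le C\Big(\sqrt{D_n\Reg_n}+\varepsilon^{-1/2}D_n\Big).
\end{equation}
Consequently, on the same event,
\begin{equation}\label{eq:track2}
c\Reg_n-C\varepsilon^{-1/2}D_n\le\widehat{\Reg}_n\le C\Reg_n+C\varepsilon^{-1/2}D_n .
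\end{equation}
\end{theorem}

Three remarks are in order. First, nothing is assumed about the approximation power of the parametrization or the stability of the updates. Since $2/3<3/4$, the agent can check whether its run obeys the sublinear bound of \cite{TZ}.

Second, if $\pi^l\propto\exp(q^{\phi_l}/\gamma)$, then $|\rho^{\pi^l}|_\infty\le2|q^{\pi^l}-q^{\phi_l}|_\infty$. Suppose that almost surely this error tends to zero and $\Reg_n/n^{2/3}\to\infty$. Then \eqref{eq:track} gives $\widehat{\Reg}_n/\Reg_n\to1$ in probability.

Third, the martingale loss used for training in \cite{JZ, TZ} does not serve the same purpose. It is built from the unweighted sums $\sum_{j\ge k}\delta_j$. The residual $\rho^\pi$ enters these through $h\sum_{j\ge k}\rho^\pi(t_j,X_{t_j},a_j)$, a sum of martingale differences of size $\mathcal{O}(\sqrt h)$.

\subsection{Auxiliary results}
The first lemma expresses the regret through the residual along the agent's own trajectories. Quadratic upper bounds of a related kind appear in \cite{BHX}. We need both directions.

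\begin{lemma}\label{lem:regret}
Let $m=|\rho^\pi|_\infty$. Then
\[
e^{-Cm}\,\cE(J^\pi,\pi)\le2\gamma R(\pi)\le e^{Cm}\,\cE(J^\pi,\pi),
\]
where $C$ depends only on $\gamma$, on the bound $|\sigma^{-1}b|\le L^2$, and on an upper bound for $m$.
\end{lemma}

\begin{proof}
If $m=0$, then $\pi$ is optimal, so assume $m>0$. Put $\Lambda(y)=\gamma\log\int e^{y/\gamma}\pi\,da$, which is convex in $y$. For $\pi$-centered $y$,
\begin{equation}\label{eq:cgf}
e^{-2|y|_\infty/\gamma}\Var_\pi(y)\le2\gamma\Lambda(y)\le e^{2|y|_\infty/\gamma}\Var_\pi(y),\qquad \Lambda(y)\le\frac{(\sup y-\inf y)^2}{8\gamma}.
\end{equation}
Indeed, the second derivative of $s\mapsto\gamma\Lambda(sy)$ is the variance of $y$ under the tilted law.

Let $w=J^*-J^\pi\ge0$ and $z=(b-\tilde b)\cdot\nabla w$. Then $q^*=\gamma\log\pi+\rho^\pi+z+\cL^\pi w$, and \eqref{eq:pde} gives
\[
\cL^\pi w+\Gamma=0,\qquad w(1,\cdot)=0,\qquad\text{where }\Gamma:=\Lambda(\rho^\pi+z)\ge0 .
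\]
Set $\theta=m/(1+m)$, $\mu=L^4/(\gamma\theta)$ and $v=\Var_\pi(\rho^\pi)/(2\gamma)\le m^2/(2\gamma)$. By convexity,
\[
\Gamma\le(1-\theta)\Lambda\Big(\frac{\rho^\pi}{1-\theta}\Big)+\theta\Lambda\Big(\frac z\theta\Big),\qquad
\Lambda\big((1-\theta)\rho^\pi\big)\le\Gamma+\theta\Lambda\Big(-\frac{1-\theta}{\theta}z\Big).
\]
The oscillation of $z$ in $a$ is at most $2L^2|\sigma^T\nabla w|$, so \eqref{eq:cgf} yields
\begin{equation}\label{eq:Gamma}
e^{-Cm}v-\tfrac\mu2|\sigma^T\nabla w|^2\le\Gamma\le e^{Cm}v+\tfrac\mu2|\sigma^T\nabla w|^2 .
\end{equation}
By the right inequality, $\cL^\pi e^{\mu w}\ge-\mu e^{Cm}v\,e^{\mu w}$. Hence
\[
e^{\mu w(t,x)}\le\E_{t,x}\exp\Big(\mu e^{Cm}\int_t^1v(s,\bar X_s)\,ds\Big).
\]
The exponent on the right is at most $Cm$. Using $e^y\le1+ye^y$, we get $w(t,x)\le e^{Cm}\E_{t,x}\int_t^1v\,ds$. This proves the upper bound, and shows that $|w|_\infty\le Cm^2$.

It\^o's formula for $w$ and $w^2$ gives $R(\pi)=\E\int_0^1\Gamma\,dt$ and
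\[
\E\int_0^1|\sigma^T\nabla w|^2dt\le2\,\E\int_0^1w\,\Gamma\,dt\le Cm^2R(\pi).
\]
Integrating the left inequality of \eqref{eq:Gamma}, we obtain $(1+Cm)R(\pi)\ge e^{-Cm}\cE(J^\pi,\pi)/(2\gamma)$.
\end{proof}

The noise in $\delta_k$ is $N_k:=\int_{t_k}^{t_{k+1}}\nabla J\cdot\sigma\,dW$. It moves the state, and so it is correlated with later residuals. The next lemma is the key step: the weights $\kappa_k$ remove this correlation.

\begin{lemma}\label{lem:decouple}
Let Assumption \ref{as1} hold. For $1\le i\le1/\tau$ and every bounded measurable $F:\mathbb{R}^d\to\mathbb{R}^K$,
\[
\Big|\E\sum_{t_k\in I_{i-1}}N_k\,\kappa_k\cdot F(X_{i\tau})\Big|\le C\sqrt{h\tau}\,\|F(X_{i\tau})\|_2 .
\]
\end{lemma}

\begin{proof}
By the Markov property, $\E[F(X_{i\tau})\,|\,\cG_k]=f_k(X_{t_k})$ for some function $f_k$. Put $G_k=f_{k+1}(X_{t_{k+1}})-f_k(X_{t_k})$. Since $N_k\kappa_k$ is $\cG_{k+1}$-measurable and centered given $\cG_k$, the $k$th term equals $\E[N_k\kappa_k\cdot G_k]$.

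Condition on $\cG_k$. Let $\mathbb{Q}_a$ be the law of the path on $[t_k,t_{k+1}]$ under the action $a$, and let $\mathbb{Q}=\int\mathbb{Q}_a\pi(a)\,da$. An $f$-divergence is convex in its second argument. By Girsanov's theorem and the Burkholder--Davis--Gundy (BDG) inequality,
\[
\E_{\mathbb{Q}}\Big|\frac{d\mathbb{Q}_a}{d\mathbb{Q}}-1\Big|^4\le\sup_{a'}\E_{\mathbb{Q}_{a'}}\Big|\frac{d\mathbb{Q}_a}{d\mathbb{Q}_{a'}}-1\Big|^4\le Ch^2 .
\]
The integral $\widetilde N_k=\int_{t_k}^{t_{k+1}}\nabla J\cdot dX$ is a function of the path alone, as is $G_k$. It satisfies $|N_k-\widetilde N_k|\le Ch$ and $\E_{\mathbb{Q}}\widetilde N_k^4\le Ch^2$. Because $\int\kappa\,\pi\,da=0$,
\[
\E\big[\widetilde N_k\kappa_k\cdot G_k\,\big|\,\cG_k\big]=\E_{\mathbb{Q}}\Big[\widetilde N_k\,G_k\cdot\int_\cA\kappa\,\Big(\frac{d\mathbb{Q}_a}{d\mathbb{Q}}-1\Big)\pi\,da\Big].
\]
The function $\kappa$ is bounded since $\pi\ge e^{-L}$. H\"older's inequality now gives $|\E[N_k\kappa_k\cdot G_k]|\le Ch\|G_k\|_2$. There are $\tau/h$ terms, and $\sum_k\|G_k\|_2^2\le\|F(X_{i\tau})\|_2^2$ by orthogonality. The Cauchy--Schwarz inequality completes the proof.
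\end{proof}

The following bounds hold for any critic.

\begin{lemma}\label{lem:S}
Let Assumption \ref{as1} hold, let $h\le\tau^2$, and write $\cE=\cE(J,\pi)$. Then
\[
|\E S-\cE|\le C\big(\sqrt{d\tau\cE}+d\tau\big),\qquad \E S^2\le C/\tau .
\]
\end{lemma}

\begin{proof}
Drive $X$ and $\bar X$ by the same Brownian motion from the same initial state. Then
\begin{equation}\label{eq:couple}
\|X_t-X_s\|_2\le C\sqrt{d|t-s|},\qquad\|X_t-\bar X_t\|_2\le C\sqrt{dh}.
\end{equation}
The first bound is immediate. For the second (cf.\ \cite{JOZ}), $\int_0^t(b-\tilde b)(s,X_s,a_s)\,ds$ is within $C\sqrt{dh}$ in $\mathbb{L}^2$ of its Riemann sum, which is a martingale of norm at most $C\sqrt h$. Gronwall's lemma then applies.

Let $\varphi=\int\kappa\rho\,\pi\,da$. This function is $C$-regular, and $|\varphi|^2=\Var_\pi(\rho)$ by Assumption \ref{as1}(iv). Since $\cL^aJ=\rho-r+\gamma\log\pi$ is also $C$-regular, It\^o's formula gives
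\begin{equation}\label{eq:delta}
\delta_k=h\rho(t_k,X_{t_k},a_k)+\eta_k+N_k,\qquad|\eta_k|\le Ch,\quad\|\eta_k\|_2\le Ch\sqrt{dh}.
\end{equation}
Split $Y_i=A_i+B_i$ with $B_i=\tau^{-1}\sum_{t_k\in I_i}\kappa_kN_k$. Then $|A_i|\le C$, and $\|Y_i\|_4\le C\tau^{-1/2}$ by BDG. The variables $\kappa_k\rho(t_k,X_{t_k},a_k)-\varphi(t_k,X_{t_k})$ are bounded martingale differences. So with $\varphi_i=\varphi(i\tau,X_{i\tau})$,
\[
\|A_{i-1}-\varphi_i\|_2+\|A_i-\varphi_i\|_2\le C\big(\sqrt{d\tau}+\sqrt{h/\tau}\big)\le C\sqrt{d\tau}.
\]
Let $F_i=\E[Y_i\,|\,\cG_{i\tau/h}]=\E[A_i\,|\,\cG_{i\tau/h}]$. It is a bounded function of $X_{i\tau}$, and $\|F_i-\varphi_i\|_2\le C\sqrt{d\tau}$. Now
\[
\E[Y_{i-1}\cdot Y_i]=\E[A_{i-1}\cdot F_i]+\E[B_{i-1}\cdot F_i],
\]
and the last term is at most $C\sqrt\tau\|F_i\|_2$ in absolute value by Lemma \ref{lem:decouple}. For $t\in I_i$, \eqref{eq:couple} gives $\|\varphi_i-\varphi(t,\bar X_t)\|_2\le C\sqrt{d\tau}$. Therefore
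\[
\big|\E[Y_{i-1}\cdot Y_i]-\|\varphi(t,\bar X_t)\|_2^2\big|\le C\big(\sqrt{d\tau}\,\|\varphi(t,\bar X_t)\|_2+d\tau\big).
\]
Integrate over $t\in[\tau,1]$. The window $I_0$ contributes at most $C\tau$ to $\cE$, so the first claim follows.

For the second, write $S=\tau\sum_iY_{i-1}\cdot(Y_i-F_i)+\tau\sum_iY_{i-1}\cdot F_i$. The first sum has at most $1/\tau$ orthogonal terms, each of norm at most $C$. The second has norm at most $C\tau^{-1/2}$ by the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:track}}
Let $\cE_l=\cE(J^{\pi^l},\pi^l)$. By Lemma \ref{lem:regret}, $\cE_l=2\gamma c_lR(\pi^l)$ with $c_l$ as stated. Let $S_l'$ be the conditional mean of $S_l$ given the earlier episodes. We have $\sum_{l\le n}d\tau_l\le\frac32D_n$ and $\sum_{l\le n}\tau_l^{-1}\le2D_n^2$. Lemma \ref{lem:S} and the Cauchy--Schwarz inequality give
\[
\sum_{l\le n}|S_l'-\cE_l|\le C\big(\sqrt{D_n\Reg_n}+D_n\big),\qquad\E\Big(\sum_{l\le n}(S_l-S_l')\Big)^2\le CD_n^2 .
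\]
Chebyshev's inequality yields \eqref{eq:track}. Since $|\rho^{\pi^l}|_\infty\le L$, Young's inequality then yields \eqref{eq:track2}. \qed

\section{Detectable regret and minimax rates}\label{sc4}

We now fix a pair $(J,\pi)$ and ask how suboptimal it can be without this showing in its episodes. From here on, constants may also depend on $d$.

\begin{assumption}\label{as2}
The matrix $\sigma$ is the identity. The functions $b$, $r$, $\pi$, $\nabla g$ and $J-g$ are $\mathbb{Z}^d$-periodic in $x$. The initial state has a density $p_0$ on $[0,1)^d$ with $1/L\le p_0\le L$.
\end{assumption}

The agent knows $(r,g,J,\pi)$. An \emph{environment} is a pair $(b,p_0)$ for which Assumptions \ref{as1} and \ref{as2} hold. A test sees the full state paths and the actions of $n\ge2$ independent episodes played with $\pi$.

Call a level $R_0$ \emph{detectable} if, for every $(r,g,J,\pi)$ and every sufficiently small mesh $h=2^{-k}$, some test
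\begin{itemize}[itemsep=3pt]
\item accepts with probability at least $3/4$ in every environment where $\rho\equiv0$;
\item rejects with probability at least $3/4$ in every environment where $R(\pi)\ge R_0$.
\end{itemize}
Let $R_n^*$ be the infimum of the detectable levels.

\subsection{Semi-$q$-learning}
Define $R_n^{\rm semi}\le R_n^*$ in the same way, but allowing only environments in which $J=J^\pi$.

\begin{theorem}\label{thm:semi}
We have $R_n^{\rm semi}\asymp n^{-4/(d+6)}$ if $d\le6$, and $R_n^{\rm semi}\asymp n^{-1/3}$ if $d\ge6$.
\end{theorem}

The proof of the lower bound allows arbitrary meshes. For $d\ge6$ it gives a constant sequence of policies for which regret $0$ cannot be told apart from regret $cn^{2/3}$. Hence no statistic satisfies \eqref{eq:track2} with $\varepsilon=1/4$ and $o(n^{2/3})$ in place of $D_n$.

\subsection{$q$-learning}
Without the oracle, a policy can be greedy for its critic and still be suboptimal, because the critic is wrong.

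\begin{theorem}\label{thm:full}
If $d\le18$, then $R_n^*\asymp R_n^{\rm semi}$. If $d>18$, then for every $\varepsilon>0$ and all sufficiently large $n$,
\[
n^{-\frac8{d+6}-\varepsilon}\le R_n^*\le Cn^{-\frac8{d+6}} .
\]
\end{theorem}

In particular, Theorem \ref{thm:track} cannot be extended to arbitrary critics when $d>18$.

The exponents can be understood as follows. Take a residual of size $\ell$ that oscillates at spatial scale $\ell$. Comparing different episodes detects it when $n^2\ell^{d+6}\gg1$. If it lies in $\rho-\bar\rho$, it causes regret $\ell^2$, and it can also be detected within episodes when $n\ell^6\gg1$. If it lies in $\bar\rho$, parabolic smoothing reduces the regret to $\ell^4$, but the second method of detection is lost.

\subsection{Proofs}
Let $\T^d=\mathbb{R}^d/\mathbb{Z}^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb{L}^2([0,1]\times\T^d)$. Let $\cQ_j$ be the partition of $[0,1)\times\T^d$ into $|\cQ_j|=2^{j(d+2)}$ cells of duration $4^{-j}$ and side $2^{-j}$. The operator $\Pi_j$ averages over these cells, and $\Pi_{-1}=0$.

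Let $p(t,\cdot)$ be the density of $\bar X_t$ on $\T^d$. Since $|\operatorname{div}\tilde b|\le C$, the maximum principle for the Fokker--Planck equation gives $c\le p\le C$. The error of the critic, $u=J^\pi-J$, is periodic and solves
\begin{equation}\label{eq:u}
\partial_tu+\tfrac12\Delta u+\tilde b\cdot\nabla u+\bar\rho=0,\qquad u(1,\cdot)=0 .
\end{equation}
The standard gradient and energy estimates for this equation are
\begin{equation}\label{eq:energy}
|\nabla u|_\infty\le C|\bar\rho|_\infty,\qquad\|u\|+\|\nabla u\|\le C\|\bar\rho\| .
\end{equation}
So $\rho^\pi=\rho-\bar\rho+(b-\tilde b)\cdot\nabla u$ is bounded by $C$, and Lemma \ref{lem:regret} gives
\begin{equation}\label{eq:split}
R(\pi)\asymp\cE(J^\pi,\pi)\le2\cE(J,\pi)+C\|\nabla u\|^2 .
\end{equation}
We also need a well-known parabolic form of the Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
For $j\ge-1$, we have $\|u-\Pi_ju\|\le C\big(2^{-j}\|\nabla u\|+4^{-j}\|\bar\rho\|\big)$.
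\end{lemma}

\begin{proof}
The case $j=-1$ follows from \eqref{eq:energy}. Otherwise fix a cell $I\times B$ of side $\ell=2^{-j}$. Take a rescaled smooth probability density $\chi$ supported inside $B$, and put $\bar u(t)=\int u\chi\,dx$. The spatial Poincar\'e inequality gives $|u(t)-\bar u(t)|_{\mathbb{L}^2(B)}\le C\ell|\nabla u(t)|_{\mathbb{L}^2(B)}$. Testing \eqref{eq:u} against $\chi$ gives
\[
|\bar u'(t)|\le C\ell^{-d/2}\big(\ell^{-1}|\nabla u(t)|_{\mathbb{L}^2(B)}+|\bar\rho(t)|_{\mathbb{L}^2(B)}\big).
\]
Apply the one-dimensional Poincar\'e inequality to $\bar u$ on $I$, which has length $\ell^2$, and sum the squares over all cells.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:semi} and \ref{thm:full}]
Choose powers of two $\tau\asymp n^{-1/3}$ and $\ell=2^{-j_*}\asymp n^{-2/(d+6)}$, both at most one. Let $\bar S$ be the average of \eqref{eq:S} over the episodes. Put $\Phi=(\bar\rho,\varphi)$, with $\varphi$ as in the proof of Lemma \ref{lem:S}.

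For $0\le j\le j_*$, let $\mathbf{Y}^l$ be the vector with blocks
\[
|\cQ_j|^{1/2}\sum_k1_Q(t_k,X_{t_k})\,(1,\kappa_k)\,\delta_k,\qquad Q\in\cQ_j,
\]
computed from episode $l$. Set $U_j=\frac1{n(n-1)}\sum_{l\ne l'}\mathbf{Y}^l\cdot\mathbf{Y}^{l'}$.

By \eqref{eq:couple} and $p\le C$, we have $\E\,h\sum_k(1_Qf)(t_k,X_{t_k})\to\int_Qpf$ as $h\to0$, uniformly over environments and periodic $C$-regular $f$. Together with \eqref{eq:delta}, this has two consequences. First, $\E U_j=|\E\mathbf{Y}^1|^2\to\|\Pi_j(p\Phi)\|^2$ uniformly. Second, for small $h$ and every unit vector $z=(z_Q)$,
\[
\E(z\cdot\mathbf{Y}^1)^2\le C|\cQ_j|\sum_Q|z_Q|^2\,\E\,h\sum_k1_Q(t_k,X_{t_k})\le C .
\]
So the covariance matrix of $\mathbf{Y}^1$ has spectral norm at most $C$. Hoeffding's decomposition gives
\[
\Var(U_j)\le C\big(n^{-1}\E U_j+n^{-2}|\cQ_j|\big).
\]
Let $\vartheta_j=\ell^2\,2^{-(j_*-j)(2d+3)/4}$, which is of the order $2^{(j_*-j)/4}|\cQ_j|^{1/2}/n$. Apply Chebyshev's inequality to $U_j$ at $C2^{(j_*-j)/8}$ standard deviations, and to $\bar S$ using Lemma \ref{lem:S}. For a suitable $C_1$ and all small $h$, with probability at least $3/4$,
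\begin{equation}\label{eq:event}
\begin{aligned}
|\bar S-\cE(J,\pi)|&\le\tfrac12\cE(J,\pi)+C_1n^{-1/3},\\
\big|U_j-\|\Pi_j(p\Phi)\|^2\big|&\le\tfrac12\|\Pi_j(p\Phi)\|^2+C_1\vartheta_j\qquad(0\le j\le j_*).
\end{aligned}
\end{equation}
The test accepts if $\bar S\le C_1n^{-1/3}$ and $U_j\le C_1\vartheta_j$ for all $j$. If $\rho\equiv0$, it accepts on the event \eqref{eq:event}.

Conversely, suppose it accepts on this event. Then $\cE(J,\pi)\le Cn^{-1/3}$ and $\|\Pi_j(p\Phi)\|^2\le C\vartheta_j$. Regularity gives $|\Pi_{j_*}(p\Phi)-\Phi\,\Pi_{j_*}p|\le C\ell$, and so $\|\Phi\|\le C\ell$. Thus
\begin{equation}\label{eq:accept}
\cE(J,\pi)\le C\min(n^{-1/3},\ell^2),\qquad\|\bar\rho\|\le C\ell .
\end{equation}
In semi-$q$-learning $u=0$, and \eqref{eq:split} proves the upper bound in Theorem \ref{thm:semi}. For $q$-learning with $d\le6$, \eqref{eq:energy} and \eqref{eq:split} give $R(\pi)\le C\ell^2$, as required.

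Now let $d\ge7$. It\^o's formula for $u^2$ gives $c\|\nabla u\|^2\le\langle u,p\bar\rho\rangle$. By Lemma \ref{lem:poincare} and \eqref{eq:accept},
\begin{align*}
\langle u,p\bar\rho\rangle&=\sum_{j=0}^{j_*}\big\langle(\Pi_j-\Pi_{j-1})u,\Pi_j(p\bar\rho)\big\rangle+\langle u-\Pi_{j_*}u,p\bar\rho\rangle\\
&\le C\sum_{j=0}^{j_*}\big(2^{-j}\|\nabla u\|+4^{-j}\ell\big)\vartheta_j^{1/2}\le C\big(\ell^2\|\nabla u\|+\ell^4\big).
\end{align*}
The last step uses $(2d+3)/8>2$. Hence $\|\nabla u\|^2\le C\ell^4$, and
\[
R(\pi)\le C\big(n^{-1/3}+n^{-8/(d+6)}\big).
\]
The first term dominates exactly when $d\le18$.
\end{proof}

Both lower bounds use the known data
\[
r=0,\qquad g(x)=J(t,x)=x_1,\qquad\pi\equiv1,
\]
for which $\rho=b\cdot\mathbf{e}_1$. A level $R_0$ is not detectable if, for all small $h$, the law of the data in one environment with $\rho\equiv0$ is at total variation distance less than $1/2$ from a mixture of its laws in environments with $R(\pi)\ge R_0$.

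\begin{proof}[Proof of the lower bound in Theorem \ref{thm:semi}]
Let $\ell=2^{-j}$ be the largest power of two not exceeding $\min(n^{-1/6},n^{-2/(d+6)})$. For $Q\in\cQ_j$, let $\chi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth function supported inside the unit cell. For signs $\omega_Q$ and a small constant $\theta>0$, take $p_0=1$ and
\[
b_\omega=\theta\ell\,\Psi_1(a)\sum_Q\omega_Q\chi_Q(t,x)\,\mathbf{e}_1 .
\]
These are environments with $\tilde b=0$ and $J=J^\pi$. Lemma \ref{lem:regret} gives $R(\pi)\ge c\theta^2\ell^2$.

Let $P_0$ be the law of the data for $b=0$ and $p_0=1$, and let $\bar P$ be the mixture over uniform signs. Under $P_0$ the states $X^l$ are independent Brownian motions. By Girsanov's theorem,
\[
\frac{d\bar P}{dP_0}=\prod_Q\cosh(M_Q)\,e^{-\langle M_Q\rangle/2},\qquad M_Q:=\theta\ell\sum_{l=1}^n\int_0^1\Psi_1(a^l_t)\chi_Q(t,X^l_t)\,\mathbf{e}_1\cdot dX^l_t,
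\]
where $\langle M_Q\rangle$ is the total quadratic variation. We have $\E_0M_Q^2=\E_0\langle M_Q\rangle$ and $\log\cosh y\ge y^2/2-y^4/12$. So BDG gives
\[
\KL(P_0\,\|\,\bar P)\le\frac1{12}\sum_Q\E_0M_Q^4\le C\theta^4\ell^4\sum_Q\E_0O_Q^2,
\]
where $O_Q$ is the total time that the $n$ paths spend in $Q$. Each path spends at most $\ell^2$ there, with mean $\ell^{d+2}$. Therefore $\sum_Q\E_0O_Q^2\le n\ell^2+n^2\ell^{d+2}$, and
\[
\KL(P_0\,\|\,\bar P)\le C\theta^4(n\ell^6+n^2\ell^{d+6})\le C\theta^4 .
\]
Pinsker's inequality concludes the proof for small $\theta$.
\end{proof}

It remains to hide an error in the critic.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:full}]
For $d\le18$, use $R_n^*\ge R_n^{\rm semi}$. For $d>18$, fix $\eta\in(0,1)$, let $n$ be large, and set
\[
N=\lceil n^{2/(d+6)}\rceil,\qquad\lambda=N^{-1-\eta},\qquad\nu=N^{-d-7},\qquad s_j=j\nu .
\]

\emph{Step 1: the polymer.}
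Let $\xi_1,\dots,\xi_{1/\nu}$ be independent centered Gaussian fields on $\T^d$ with covariance $\nu\,\mathcal{C}(x-y)$, where
\[
\mathcal{C}(x)=\lambda^2N^{-d}\sum_{k\in\{N,\dots,2N-1\}^d}\cos(2\pi k\cdot x).
\]
(In trigonometric expressions and Fourier multipliers, $\pi$ is the number.) By Parseval's identity, for every real $f\in\mathbb{L}^2(\T^d)$,
\begin{equation}\label{eq:parseval}
\iint\mathcal{C}(x-y)f(x)f(y)\,dx\,dy\le\lambda^2N^{-d}\int(f-1)^2dx .
\end{equation}
Put $\zeta_j=e^{\xi_j-\nu\lambda^2/2}-1$, which is centered. Let $\mathbb{W}$ be the law of Brownian motion with uniform initial state, and define
\[
H(t,x)=\E_{\mathbb{W}}\Big[\prod_{s_j>t}\big(1+\zeta_j(X_{s_j})\big)\,\Big|\,X_t=x\Big],\qquad Z=\int_{\T^d}H(0,x)\,dx .
\]
Define $\check H$ like $H$, with the product over $s_j\le t$. Both conditionings are on $\T^d$. The polymer measure is
\[
d\mathbb{W}_\xi=Z^{-1}\prod_j\big(1+\zeta_j(X_{s_j})\big)\,d\mathbb{W}.
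\]
Its density process $Z^{-1}H(t,X_t)\prod_{s_j\le t}(1+\zeta_j(X_{s_j}))$ is a continuous martingale. By Girsanov's theorem, $\mathbb{W}_\xi$ is the diffusion with drift $\nabla\log H$ and initial density $H(0)/Z$. By the Markov property, its density on $\T^d$ at time $t$ is $H(t)\check H(t)/Z$.

\smallskip
\emph{Step 2: regularity of the drift.}
For an arbitrary fixed integer $m\ge2$ and a random field $F$, put
\[
[F]=\max_{|\alpha|\le m}N^{-|\alpha|}\sup_x\|\partial^\alpha F(x)\|_m .
\]
Constants may now depend on $m$. The heat semigroup $P_t$ does not increase this norm. For independent fields, $[FG]\le C[F][G]$. For martingale differences, $[\sum F_j]^2\le C\sum[F_j]^2$ by Burkholder's inequality. Gaussian moment bounds give
\begin{equation}\label{eq:kick}
[\xi_j]+[\zeta_j]\le C\lambda\sqrt\nu,\qquad[\zeta_j-\xi_j]\le C\lambda^2\nu .
\end{equation}
For $t\in[s_{j-1},s_j)$ we have $H(t)=P_{s_j-t}\big((1+\zeta_j)H(s_j)\big)$. Iterating,
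\begin{equation}\label{eq:duhamel}
H(t)=1+\sum_{s_j>t}P_{s_j-t}\big(\zeta_jH(s_j)\big).
\end{equation}
The field $H(s_j)$ depends only on $\xi_i$ with $i>j$, so the summands are martingale differences in reverse order.

Let $V(t)=\sum_{s_j>t}P_{s_j-t}\xi_j$. Each Fourier mode of $\xi_j$ decays at a rate of order $N^2$, so $[V(t)]\le C\lambda/N$. From \eqref{eq:kick} and \eqref{eq:duhamel},
\[
\sup_t\,[H(t)-1-V(t)]\le C\lambda^2\sqrt\nu+C\lambda\sup_t\,[H(t)-1].
\]
These suprema are finite and $\lambda\to0$. Hence
\begin{equation}\label{eq:H}
[V(t)]+[H(t)-1]+[\check H(s_j)-1]\le C\lambda/N,\qquad[H(t)-1-V(t)]\le C\lambda^2/N .
\end{equation}
For $\check H$ we used time reversal: $\check H(s_j)$ is the product of $1+\zeta_j$ and an independent copy of $H(1-s_{j-1})$.

For $i<j$ we have $H(s_i)-H(s_j)=\frac12\int_{s_i}^{s_j}\Delta H\,dt+\sum_{i<l\le j}\zeta_lH(s_l)$. Use this identity, and \eqref{eq:H} with $m+2$, when $s_j-s_i\le N^{-2}$. Use \eqref{eq:H} directly otherwise. In both cases,
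\begin{equation}\label{eq:time}
[H(s_i)-H(s_j)]\le C\lambda|s_i-s_j|^{1/2}.
\end{equation}

For $m>d$, Morrey's inequality on cubes of side $1/N$ gives $\E|F|_\infty^m\le CN^d[F]^m$. Take $m$ large, and apply Markov's inequality with a union bound over the $\mathcal{O}(\nu^{-2})$ pairs of grid times. We get an event $\Omega_n$, of probability tending to one, on which \eqref{eq:kick}, \eqref{eq:H} and \eqref{eq:time} hold at the grid times with $[F]$ replaced by $\max_{|\alpha|\le3}N^{-|\alpha|}|\partial^\alpha F|_\infty$ and $C$ replaced by $N^{\eta/4}$.

Between grid times, $H$ and $V$ solve the backward heat equation. So on $\Omega_n$, the fields $\nabla\log H$ and $\nabla V$ vary by at most $C(\nu N^3+\sqrt\nu)\le C\sqrt\nu$ over each $[s_{j-1},s_j]$. Let $\beta$ be the linear interpolation in time of the fields $\nabla\log H(s_j)$. On $\Omega_n$ it is $CN^{1+\eta/4}\lambda$-regular, and this constant tends to zero. Moreover,
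\begin{equation}\label{eq:beta}
|\beta-\nabla\log H|_\infty\le C\sqrt\nu,\qquad|\beta-\nabla V|_\infty\le C\big(N^{\eta/2}\lambda^2+\sqrt\nu\big)=o(\lambda/N).
\end{equation}

Next, $Z-1=\sum_j\int\zeta_jH(s_j)\,dx$, and $\E\zeta_j(x)\zeta_j(y)=\nu\,\mathcal{C}(x-y)+\mathcal{O}(\nu^2)$. By \eqref{eq:parseval}, \eqref{eq:H} and $n^2\le N^{d+6}$,
\[
n^2\,\E(Z-1)^2\le Cn^2\big(\lambda^4N^{-d-2}+\nu\big)\to0 .
\]
After shrinking $\Omega_n$, we may assume that $Z^n\to1$ uniformly on it.

Put $\theta=1/|\Psi_1|_\infty$. For $\xi\in\Omega_n$, the pair
\begin{equation}\label{eq:env}
b=\beta+\theta\Psi_1(a)\,\mathbf{e}_2,\qquad p_0=H(0)/Z
\end{equation}
is an environment. We compare it with the null environment $b=\theta\Psi_1(a)\mathbf{e}_2$, $p_0=1$, in which $\rho\equiv0$.

\smallskip
\emph{Step 3: the regret.}
In the environment \eqref{eq:env}, $u$ solves \eqref{eq:u} with $\tilde b=\beta$ and $\bar\rho=\beta_1$, and $\rho^\pi=\theta\Psi_1\partial_2u$. So $R(\pi)\ge c\|\partial_2u\|^2$ by \eqref{eq:split}. The function
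\[
u_0(t)=\sum_{s_j>t}(s_j-t)P_{s_j-t}\,\partial_1\xi_j
\]
solves $\partial_tu_0+\frac12\Delta u_0+\partial_1V=0$ with $u_0(1)=0$. For each $i$, $\|\partial_iu_0\|^2$ is a sum of $N^d$ independent nonnegative Gaussian quadratic forms, one for each frequency $k$. Their means are
\[
\lambda^2N^{-d}(2\pi)^4k_1^2k_i^2\int_0^1\nu\sum_{s_j>t}(s_j-t)^2e^{-4\pi^2|k|^2(s_j-t)}\,dt\asymp\lambda^2N^{-d-2},
\]
and each variance is at most twice the squared mean. By Chebyshev's inequality, we may shrink $\Omega_n$ once more so that $\|\partial_iu_0\|\asymp\lambda/N$ on it for all $i$.

The difference $u-u_0$ solves \eqref{eq:u} with source $\beta_1-\partial_1V+\beta\cdot\nabla u_0$. By \eqref{eq:energy} and \eqref{eq:beta}, $\|\nabla(u-u_0)\|=o(\lambda/N)$. Therefore, on $\Omega_n$,
\begin{equation}\label{eq:Rlow}
R(\pi)\ge c\lambda^2N^{-2}\ge c\,n^{-(8+4\eta)/(d+6)} .
\end{equation}

\smallskip
\emph{Step 4: indistinguishability.}
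Let $\bar P=\E[\mathbb{W}_\xi^{\otimes n}\,|\,\Omega_n]$. For fixed paths $X^1,\dots,X^n$, Gaussian integration gives
\[
\E\prod_{l,j}\big(1+\zeta_j(X^l_{s_j})\big)=e^\Theta,\qquad\Theta:=\nu\sum_j\sum_{l<l'}\mathcal{C}\big(X^l_{s_j}-X^{l'}_{s_j}\big).
\]
The point is that $\Theta$ contains no term involving a single episode. Since $\mathbb{P}(\Omega_n)\to1$ and $Z^n\to1$ on $\Omega_n$, we have $d\bar P/d\mathbb{W}^{\otimes n}\le e^{\Theta+o(1)}$. Apply \eqref{eq:parseval} to $f=H(s_j)\check H(s_j)$, which is within $CN^{\eta/4}\lambda/N$ of one on $\Omega_n$. We obtain
\[
\KL(\bar P\,\|\,\mathbb{W}^{\otimes n})\le\E_{\bar P}\Theta+o(1)\le Cn^2\lambda^4N^{-d-2+\eta/2}+o(1)\le CN^{-7\eta/2}+o(1).
\]
By \eqref{eq:beta} and Girsanov's theorem, replacing the drift $\nabla\log H$ by $\beta$ changes the law of $n$ paths by at most $C\sqrt{n\nu}=o(1)$ in total variation. So the mixture with drifts $\beta$ is at total variation distance $o(1)$ from $\mathbb{W}^{\otimes n}$.

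Finally, we restore the actions. In the null environment, $X_t=X_0+W_t+\theta\mathbf{e}_2\int_0^t\Psi_1(a_s)\,ds$. The likelihood ratio of one episode of \eqref{eq:env} is
\[
p_0(X_0)\exp\Big(\int_0^1\beta(t,X_t)\cdot dW_t-\frac12\int_0^1|\beta(t,X_t)|^2dt\Big).
\]
As $h\to0$, \eqref{eq:couple} shows that it converges in $\mathbb{L}^1$ to the same expression with $X_0+W_t$ in place of $X_t$. For fixed $n$, the convergence persists under products over episodes and averaging over $\xi$. The total variation distance between the laws of the data thus converges to the one just bounded, which is less than $1/2$ for large $n$. The level in \eqref{eq:Rlow} is therefore not detectable, and $\eta$ was arbitrary.
\end{proof}

\section{Conclusion}\label{sc5}

The two parts of the residual of $q$-learning differ in how well they can be observed. The part that varies with the action can be measured within episodes, with an exponent that does not depend on the dimension. The part that reflects the critic can be hidden from single episodes, and it limits what the agent can know about its regret once $d>18$.

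Several points remain open. The bounds for $d>18$ differ by a factor $n^{o(1)}$. That lower bound concerns finely sampled episodes of the policy under test, and an agent who deliberately deviates from it might do better. We have treated only the regularized regret at a fixed temperature, and our constants deteriorate as $\gamma\to0$. Lastly, when the diffusion coefficient is controlled, the state path can reveal the actions, and the proof of Lemma \ref{lem:decouple} no longer applies.

\end{document}
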